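# Optimal Active Sets for Accelerated Variance Reduced Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse learning problems have many samples, many blocks of coordinates, and a solution that uses few of the blocks. Active set rules exploit this in practice, but the worst-case bounds of accelerated methods do not. For $n$ components, $B$ blocks, condition number $\kappa$ and a solution with $s$ nonzero blocks, we give a method that uses $\tilde O(snB+\sqrt{sBn\kappa})$ partial gradients, with no margin or incoherence assumption. We also prove that, for large blocks, every randomized method needs $\Omega(nB+\sqrt{sBn\kappa})$. On ill-conditioned problems the optimal cost is therefore the *geometric mean* of the cost when the support is known and the cost when sparsity is ignored.

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}\;F^P(x)=F(x)+P(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

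The $f_i$ are smooth and convex, and $P$ is separable over $B$ blocks of coordinates. The unit of cost is one *partial gradient*, meaning one block of the gradient of one component.

Variance reduction [3] addresses large $n$. Its accelerated form, Katyusha [4], needs $\tilde O(n+\sqrt{n\kappa})$ component gradients, which is optimal in general [5]. This amounts to $\tilde O(nB+B\sqrt{n\kappa})$ partial gradients.

Block coordinate methods such as APPROX [6] address large $d$, and MRBCD [7] and S2CD [8] sample components and blocks together. Shen, Qian, Zhang and Zhou accelerated this combination in AVRBCD [1], later refined as ADSG [2]. Their bounds at best equal that of Katyusha, and in the experiments of [1] the two methods use about as many partial gradients. The clear gain in those experiments comes from an *active set* variant, which skips blocks predicted to be zero. That variant is not analyzed.

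If the support of the solution were known and had $s$ blocks, $\tilde O(sn+s\sqrt{n\kappa})$ partial gradients would suffice. Screening rules and working sets [9, 10] try to approach this cost. The guarantees known to us need more than sparsity: a complementarity margin [11], restricted eigenvalues [12], or the sign structure of PageRank [13]. We ask how much sparsity alone can save. Our results are the following.

1. A soft active set, in which each block has its own learned step size, solves (1) with $\tilde O(snB+\sqrt{sBn\kappa})$ partial gradients. For large $\kappa$ this improves on Katyusha and ADSG by the factor $\sqrt{B/s}$. The rule achieving this enumerates supports. A simple rule without enumeration achieves $\tilde O(snB+s\sqrt{Bn\kappa})$.
2. Every randomized method needs $\Omega(nB+\sqrt{sBn\kappa})$ partial gradients. Even when a single block is nonzero, not knowing which one costs a factor $\sqrt B$ in the leading term.
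3. Within a standard class of methods, containing Katyusha, AVRBCD, its active set variant and our methods, we determine the complexity up to logarithms for all $n,B,s,\kappa$.

The first two results extend to problems without strong convexity, which is the setting of [1].

## 2 Preliminary

This section fixes the assumptions and the oracle, and introduces the quantity that measures the size of a soft active set.

### 2.1 Notation & Assumptions

The blocks have size $\omega=d/B$. For a block $l$ or a set of blocks $S$, the vectors $[x]_l$ and $[x]_S$ agree with $x$ there and vanish elsewhere. The corresponding projections are $I_l$ and $I_S$. We write $\|x\|_W^2=x^\top Wx$ and $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$. A vector is *$s$-sparse* if it has at most $s$ nonzero blocks, where $1\le s\le B$.

Each $f_i$ is convex with $L$-Lipschitz gradient. The regularizer is $P(x)=\sum_lP_l([x]_l)$, where each $P_l$ is proper, closed, $\mu$-strongly convex and minimized at zero. We put $\kappa=L/\mu$ and $\operatorname{gap}(x)=F^P(x)-F^P(x^*)$. Unless stated otherwise, the minimizer $x^*$ is $s$-sparse.

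A method knows $P,L,\mu,s$ and a bound $\Delta_0\ge\operatorname{gap}(0)$. It *solves* the problem if its output has gap at most $\epsilon<\Delta_0$ with probability at least $2/3$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $B$ and $\Delta_0/\epsilon$.

### 2.2 Oracle and Standard Methods

A query $(i,l,x)$ returns $[\nabla f_i(x)]_l$. Queries may be adaptive and random, and computation between them is free. We call a method *standard* if it has two further properties.

* It works in batches. In each batch it fixes a list of pairs $(l,x)$, and then queries the list either on all components or on one fresh uniformly random component.
* Its query points and output vanish on every block in which all answers so far were zero. This is a block version of the zero-respecting condition of [14].

Started from zero, the uniformly sampling methods in [1, 2, 3, 4, 6, 7] are standard, with or without active sets.

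### 2.3 Variance Reduction and the Block Trace

Smoothness and convexity give the usual inequality

$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|^2\le 2L\,D_F(x,y),\tag{2}$$

where $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

For a positive semidefinite matrix $W$ with diagonal blocks $W_{ll}$, define the *block trace*

$$\tau(W)=\sum_{l=1}^B\|W_{ll}\|,$$

using the operator norm. It is subadditive and homogeneous. It satisfies $\tau(I_S)=|S|$ and $\tau(vv^\top)=\|v\|^2$. Also $\|W\|\le\tau(W)$, because $\|x\|_W\le\sum_l\|W_{ll}\|^{1/2}\|[x]_l\|$.

An ordinary active set $S$ is the step size matrix $I_S$. We allow any step size matrix and pay for its block trace. In particular, a dense direction costs no more than one block.

## 3 Methodology

The method takes proximal point steps in a metric that it learns. We describe the inner solver, the outer loop, and two rules for learning the metric.

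### 3.1 Inner Solver

Given a center $c\in\operatorname{dom}P$ and $W\succ0$, Algorithm 1 minimizes

$$H=F+\Psi,\qquad \Psi(x)=P(x)+\tfrac12\|x-c\|_{W^{-1}}^2 .$$

It is a loopless Katyusha iteration with a coordinate estimator, in the manner of [15, 16, 17].

**Algorithm 1.** $\mathrm{SOLVE}(c,W,\Lambda,t)$, where $\Lambda\ge L\tau(W)$.

1. Set $z=\tilde x=c$ and compute $\nabla F(\tilde x)$. Put $\theta=\min\{\frac12,\sqrt{nB/\Lambda}\}$, $\gamma=3\Lambda\theta$ and $p_l=\|W_{ll}\|/\tau(W)$.
2. Repeat $t$ times:
   * Set $y=\theta z+(1-\theta)\tilde x$. Draw $l\sim p$, and then draw $i$ uniformly.
   * Set $v=\nabla F(\tilde x)+p_l^{-1}[\nabla f_i(y)-\nabla f_i(\tilde x)]_l$.
   * Set $z^+=\arg\min_w\{\langle v,w\rangle+\Psi(w)+\frac\gamma2\|w-z\|^2_{W^{-1}}\}$.
   * With probability $1/(nB)$, replace $\tilde x$ by $\theta z^++(1-\theta)\tilde x$ and recompute $\nabla F(\tilde x)$.
   * Set $z=z^+$.
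3. Return $\tilde x$.

### 3.2 Outer Loop

We run $M=\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages, with $\Delta=\Delta_0,\Delta_0/2,\dots$. The first stage starts at zero, and each later stage starts at the previous output.

**Algorithm 2.** One stage, from $x_0$ with $\operatorname{gap}(x_0)\le\Delta$.

1. Put $N=\lceil4s\log_2(2B)\rceil$, $R=2\sqrt{\Delta/\mu}$ and $G=\sqrt{\mu\Delta}/32$. Initialize the rule, which also specifies $\eta$.
2. For $k=1,\dots,N$:
   * Obtain $X_k\succeq0$ from the rule and set $W_k=\eta(X_k+I/B)$.
   * Set $x_k=\mathrm{SOLVE}(x_{k-1},W_k,3L\eta,t)$.
   * Pass $g_k=W_k^{-1}(x_{k-1}-x_k)$ to the rule.
3. Return $x_N$.

The vector $g_k$ is an approximate subgradient of $F^P$ at $x_k$. Both rules below have $\tau(X_k)\le2$, so $\tau(W_k)\le3\eta$, as Algorithm 1 requires.

### 3.3 Two Active Set Rules

Each rule keeps positive weights, initially equal to one. We write $\pi$ for the current weights normalized to sum to one.

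**Rule I (weights on blocks).** Take $\eta=2^{12}/\mu$. Let $\bar x$ keep the $s$ blocks of $x_0$ with the largest norms and vanish elsewhere. In round $k$, put

$$e_k=\operatorname{dir}(x_{k-1}-\bar x),\qquad X_k=\sum_l\pi_lI_l+e_ke_k^\top .$$

Then multiply the weight of block $l$ by $2^{\rho_{k,l}}$, where $\rho_{k,l}=\min\{1,\|[g_k]_l\|^2/G^2\}$.

Blocks that keep violating optimality thus receive larger steps and more samples. This follows the spirit of Clarkson's reweighting of violated constraints [18].

**Rule II (weights on supports).** Take $\eta=2^{14}/(N\mu)$. Each set $S$ of $s$ blocks has a weight and a point $z_S$, initially $[x_0]_S$. In round $k$, put

$$e_S=\operatorname{dir}(x_{k-1}-z_S),\qquad Y_S=\tfrac1sI_S+e_Se_S^\top,\qquad X_k=\sum_S\pi_SY_S .$$

We say that $S$ *accepts* the round if $g_k^\top Y_Sg_k\le G^2$. Every accepting $S$ halves its weight and updates

$$z_S\leftarrow z_S-\frac{2R}{sG}[g_k]_S .$$

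The point $z_S$ plays the role of the momentum sequence in linear coupling [19]. One round with a large gradient on a neglected block of the true support can spoil such a sequence, and we cannot tell which rounds these are. So each support keeps its own sequence and skips the rounds that would harm it. Multiplicative weights [20] then ensure that every support accepts enough rounds.

### 3.4 Computational Complexity

Our theorems count queries, not arithmetic. Algorithm 1 takes full vector proximal steps. Under Rule I the metric is diagonal plus rank one, so such a step reduces to separable proximal steps and a scalar equation [21]. Rule II stores $\binom Bs$ points, which is polynomial only for fixed $s$.

Both methods are standard. The batch condition is immediate. For the second condition, consider a block in which all answers so far were zero. By induction, all stored vectors vanish there and no $W_k$ couples it to another block. Since $P_l$ is minimized at zero, the next proximal step leaves the block at zero.

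## 4 Convergence Analysis

### 4.1 Strongly Convex Case

We begin with the cost of a proximal point step.

**Lemma 1.** *Let $K=2nB+3\sqrt{nB\Lambda}$. Algorithm 1 makes $nB+3t$ queries in expectation, and*

$$\mathbb E\,H(\tilde x)-\min H\le5e^{-t/K}\,(H(c)-\min H).$$

The proof is in the appendix. Call a round *accurate* if $x_k$ minimizes its subproblem to within $\delta=\Delta/(16NB)$. The next lemma holds for both rules.

**Lemma 2.** *Let $\operatorname{gap}(x_0)\le\Delta$ and $\operatorname{gap}(u)\le\Delta/16$, and suppose all rounds of the stage are accurate. Then:*

*(a) $\operatorname{gap}(x_k)\le\frac{17}{16}\Delta$ and $\|x_k-u\|\le R$ for $0\le k\le N$. For a given $k$ this uses only the first $k$ rounds.*

*(b) $\sum_kg_k^\top X_kg_k\le2^{12}G^2/(\eta\mu)$.*

*(c) If $\operatorname{gap}(x_N)>\Delta/2$, then $\langle g_k,x_{k-1}-u\rangle>4RG$ for $1\le k\le N$.*

*Proof.* Comparing $x_k$ with $x_{k-1}$ in the subproblem gives

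$$F^P(x_k)+\tfrac12g_k^\top W_kg_k\le F^P(x_{k-1})+\delta.\tag{3}$$

Since $N\delta\le\Delta/16$, the gap bound in (a) follows. Strong convexity then gives

$$\|x_k-u\|\le\big(\sqrt{17/8}+\sqrt{1/8}\big)\sqrt{\Delta/\mu}\le R.$$

Summing (3) gives $\sum_kg_k^\top W_kg_k\le4\Delta=2^{12}G^2/\mu$, which implies (b).

For (c), compare $x_k$ with $x_k+h(u-x_k)$, where $h=1/(NB)$. Convexity and accuracy give

$$F^P(x_k)-F^P(u)\le\langle g_k,x_k-u\rangle+\frac\delta h+\frac h2\|x_k-u\|^2_{W_k^{-1}} .$$

Both rules have $\eta\mu\ge2^{14}/N$, since $N\ge4$. Hence $\|x_k-u\|^2_{W_k^{-1}}\le BR^2/\eta\le2^{-12}NB\Delta$, and the last two terms total at most $\Delta/8$.

If $\operatorname{gap}(x_N)>\Delta/2$, then (3) gives $\operatorname{gap}(x_k)>7\Delta/16$, so the left side exceeds $3\Delta/8$. Also $\langle g_k,x_k-x_{k-1}\rangle\le0$. Thus $\langle g_k,x_{k-1}-u\rangle>\Delta/4=4RG$. ∎

The main upper bound needs only an approximately sparse solution.

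**Theorem 1.** *Suppose some $s$-sparse $u$ has $\operatorname{gap}(u)\le\epsilon/16$. Let $\zeta\in(0,1)$ and take $t=\lceil K\ln(160N^2BM/\zeta)\rceil$, where $K$ is as in Lemma 1 with $\Lambda=3L\eta$. Then the output has gap at most $\epsilon$ with probability at least $1-\zeta$. The expected number of queries is $O(M\log(2BM/\zeta))$ times*

$$\begin{cases}s\log(2B)\,\big(nB+\sqrt{Bn\kappa}\big)&\text{under Rule I,}\\[2pt] snB\log(2B)+\sqrt{sBn\kappa\log(2B)}&\text{under Rule II.}\end{cases}$$

*Proof.* Every stage has $\Delta>\epsilon$, so $\operatorname{gap}(u)\le\Delta/16$. We first show that a stage with accurate rounds ends with gap at most $\Delta/2$. Suppose it does not, so that Lemma 2(c) applies.

*Rule I.* The point $\bar x$ is a nearest $s$-sparse point to $x_0$, so $\|\bar x-x_0\|\le R$. Hence $\|\bar x-u\|\le2R$ and $\|x_{k-1}-\bar x\|\le3R$. Let $S$ be the support of $\bar x-u$, which has at most $2s$ blocks. By (c),

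$$4RG<3R\,|\langle g_k,e_k\rangle|+2R\,\|[g_k]_S\|.$$

Put $\nu_k=\langle g_k,e_k\rangle^2/G^2$. Cauchy–Schwarz gives $\nu_k+\|[g_k]_S\|^2/G^2>16/13$, and therefore

$$\nu_k+\sum_{l\in S}\rho_{k,l}\ge1.\tag{4}$$

Let $\pi^k$ be the normalized weights in round $k$. By (b),

$$\sum_k\Big(\nu_k+\sum_l\pi^k_l\rho_{k,l}\Big)\le1.$$

Since $2^\rho\le1+\rho$ on $[0,1]$, round $k$ multiplies the total weight by at most $1+\sum_l\pi_l^k\rho_{k,l}$. The final total is thus at most $eB$, so $\sum_k\rho_{k,l}\le\log_2(eB)$ for every $l$. Summing (4) gives $N\le1+2s\log_2(eB)$, which contradicts the choice of $N$.

*Rule II.* Fix a set $S$ of $s$ blocks containing the support of $u$. Initially $\|z_S-u\|\le R$. Suppose this bound holds at the start of a round that $S$ accepts. Then

$$\|[g_k]_S\|^2\le sG^2,\qquad\langle g_k,x_{k-1}-z_S\rangle\le G\|x_{k-1}-z_S\|\le2RG.$$

Both $z_S$ and $u$ are supported on $S$, so (c) gives $\langle[g_k]_S,z_S-u\rangle>2RG$. The update therefore decreases $\|z_S-u\|^2$ by more than

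$$2\cdot\frac{2R}{sG}\cdot2RG-\Big(\frac{2R}{sG}\Big)^2sG^2=\frac{4R^2}s.$$

The bound $\|z_S-u\|\le R$ persists, and $S$ accepts at most $s/4$ rounds.

On the other hand, let $a_k$ be the normalized weight of the sets accepting round $k$. Markov's inequality gives $1-a_k\le g_k^\top X_kg_k/G^2$, so (b) gives $\sum_ka_k\ge3N/4$. Round $k$ multiplies the total weight by $1-a_k/2$. The final total is therefore at most

$$B^se^{-3N/8}\le B^s2^{-N/2}\le2^{-2s}.$$

Every set has thus accepted at least $2s$ rounds, a contradiction.

*Probability and cost.* If all earlier rounds were accurate, a call to Algorithm 1 starts with $H(c)-\min H\le\operatorname{gap}(c)\le2\Delta$. By Lemma 1 and Markov's inequality, it is inaccurate with probability at most $160NBe^{-t/K}\le\zeta/(NM)$. A union bound gives the success probability.

The expected cost is $NM(nB+3t)$. Finally, $NK=O(NnB+N\sqrt{nB\kappa})$ under Rule I, and $NK=O(NnB+\sqrt{NnB\kappa})$ under Rule II. ∎

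Taking $\zeta=1/6$ and stopping at six times the expected cost gives a method with a fixed query budget that solves the problem.

### 4.2 General Convex Case

**Corollary 1.** *Let $P$ be only convex, and let some minimizer be $s$-sparse with norm at most $D$. Then accuracy $2\epsilon$ is reached with $\tilde O(snB+\sqrt{sBnLD^2/\epsilon})$ queries.*

*Proof.* Add $\frac\mu2\|x\|^2$ to $P$, with $\mu=\epsilon/(8D^2)$. The sparse minimizer has gap at most $\epsilon/16$ in the new problem, and the optimal value rises by at most $\epsilon/16$. Apply Theorem 1 with Rule II. ∎

## 5 Lower Bounds

We use one elementary fact about searching.

**Lemma 3.** *A process makes a bounded number of tests in several searches. Each search has at least $q$ candidates and is completed when its one correct candidate is tested. Suppose that at each test, given the past, the correct candidate is uniform among the untested ones. Then the expected number of completed searches is at most $2/q$ times the expected number of tests.*

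*Proof.* Give a search with $q'\ge q$ candidates the score $j/q'$ after $j$ distinct failures, and the score $1$ on completion. A test raises the expected score by at most $\frac{1-j/q'}{q'-j}+\frac1{q'}\le\frac2q$. ∎

### 5.1 All Randomized Methods

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $n$, $B$, $s\le B$ and $\kappa\ge1$, and let the block size be at least a suitable polynomial in $n,B,\kappa$. For every randomized method making at most*

$$c_0\big(nB+\sqrt{sBn\kappa}\big)$$

*queries, there is a problem with an $s$-sparse minimizer on which the output has gap above $\Delta_0/16$ with probability greater than $1/3$.*

In the construction, every block contains a chain of springs that is pushed at one end. In a *decoy* block the other end is fixed, and in a *true* block it is free. The two can be told apart only by walking the whole chain. Moving a free end tightens all the springs of the decoys, which cancels their push and makes them exactly zero at the optimum.

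Hiding a chain by random directions and thresholds is due to Woodworth and Srebro [5]. Random assignment of links to components appears, for example, in [22]. The decoys and their cancellation are the new ingredients.

**Construction.** By scaling we may take $L=9n$ and $\mu=9n/\kappa$. Put

$$b=\Big\lfloor\frac Bs\Big\rfloor,\qquad m=\Big\lfloor\frac1{48}\sqrt{\frac\kappa{nb}}\Big\rfloor,$$

and assume for now that $m\ge1$. Define

$$\beta=\frac1{4mb},\qquad A=\frac1{\mu(m+1)},\qquad R_0=\sqrt{\frac{2A}\mu}.$$

Since $256m^2b\mu\le1$, we have $A\ge128mb$. Let

$$\psi(a)=\begin{cases}0,&a\le0,\\ a^2/2,&0\le a\le1,\\ a-1/2,&a\ge1.\end{cases}$$

Form $s$ disjoint groups of $b$ blocks. The components do not depend on any remaining blocks. Make the following independent uniform choices:

* in each group, one true block $J$, the others being decoys;
* in each block $l$, orthonormal directions $u_{l,1},\dots,u_{l,m+1}$;
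* for each *link* $(l,k)$ with $1\le k\le m$, an *owner* $o(l,k)\in\{1,\dots,n\}$.

Write $\xi_{l,k}=\langle u_{l,k},x\rangle$, except that $\xi_{l,m+1}\equiv0$ when $l$ is a decoy. Within a group define

$$r_l=\beta\,\psi(\|[x]_l\|-R_0),\qquad\sigma=\psi(\beta\xi_{J,m+1}-1-r_J),$$

$$a_{l,k}=\xi_{l,k}-\xi_{l,k+1}-1-r_l+\sigma\,\mathbf 1_{l\ne J}.$$

The contribution of the group to $f_i$ is

$$\sum_l\big(nmb\,r_l-\xi_{l,1}\big)+n\sum_{(l,k):\,o(l,k)=i}\psi(a_{l,k}).\tag{5}$$

The terms $r_l$ serve only to handle queries of very large norm. The regularizer is

$$P(x)=\frac\mu2\|x\|^2+\lambda\sum_l\|[x]_l\|,\qquad\text{for any fixed }0\le\lambda\le\frac1{16\sqrt{m+1}}.$$

Let $\Phi$ denote the part of $F^P$ belonging to one group.

**Lemma 4.** *Each $f_i$ is convex and $9n$-smooth. In each group,*

$$\Phi(0)=0,\qquad-A\le\min\Phi\le-\tfrac3{16}A,$$

*and the minimizer vanishes on all decoys. Moreover, for every $x$,*

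$$\Phi(x)\ge-\xi_{J,m+1}-\tfrac32mb+\tfrac\mu2\|[x]_J\|^2.\tag{6}$$

The proof is in the appendix. The lemma shows that $x^*$ is $s$-sparse and that $\Delta_0=sA$ is a valid bound.

*Proof of Theorem 2.* First let $m\ge1$, and consider a method making at most $Q=\lfloor snmb/32\rfloor$ queries.

*An idealized process.* Initially every $u_{l,1}$ is revealed. The *current* link of a block is its first link not yet found. A query $(i,l,x)$ tests whether $i$ owns the current link $(l,k)$. If so, the link is *found* and $u_{l,k+1}$ is revealed.

When link $(l,m)$ is found, the block is *finished* and we reveal whether it is true. If it is, the group is *solved* and all its data are revealed. No tests are made in finished blocks or solved groups.

In a solved group the method receives the exact answer. In an unsolved group it receives the partial gradient of (5) with $\sigma$ set to zero and all unfound links deleted. These answers are functions of the revealed information.

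*Agreement with the real oracle.* Put $\alpha=\beta/(2R_0+2)$. Since $\|[x]_l\|\le r_l/\beta+R_0+1$, we have

$$2\alpha\|[x]_l\|\le1+r_l.$$

Let $\mathcal E$ be the following event in the idealized process. At every query point and at the output, each direction not yet revealed satisfies $|\langle u_{l,k},x\rangle|\le\alpha\|[x]_l\|$.

Given the past, such a direction is uniform on the unit sphere of a subspace of dimension at least $\omega-m$. Chebyshev's inequality and a union bound give

$$\Pr(\mathcal E^c)\le\frac{(Q+1)B(m+1)}{\alpha^2(\omega-m)}\le\frac14$$

for polynomially large $\omega$.

On $\mathcal E$, consider a query to an unsolved group. The argument of $\sigma$ is nonpositive, so $\sigma=0$ and $\nabla\sigma=0$. Every link after the current one has $a_{l,k}\le0$ and contributes no gradient. The current link occurs in $f_i$ only if this query finds it. By induction, the real and idealized runs coincide on $\mathcal E$.

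*Few groups are solved.* In the idealized process, the owner of a current link is uniform among its untested indices. By Lemma 3, at most $2Q/n$ links are found in expectation. So at most $2Q/(nm)$ blocks are finished in expectation.

Finishing a block is a test in the search for the true block of its group. That block is uniform among the unfinished ones, independently of the owners. By Lemma 3 again, the expected number of solved groups is at most $4Q/(nmb)\le s/8$. Hence, with probability at least $1/2$, the event $\mathcal E$ holds and at least $s/2$ groups are unsolved.

*The final gap.* On $\mathcal E$, the output satisfies $\xi_{J,m+1}\le\alpha\|[x]_J\|$ in each unsolved group. Also $\alpha^2\le R_0^{-2}\le\mu$. By (6),

$$\Phi(x)\ge-\frac{\alpha^2}{2\mu}-\frac32mb\ge-2mb\ge-\frac A{64}.$$

Each unsolved group thus contributes at least $A/6$ to the gap. So the gap is at least $\Delta_0/12$ with probability at least $1/2$, and by averaging this holds for some fixed instance. Since $sb\ge B/2$ and $m\ge\max\{1,\frac1{96}\sqrt{\kappa/(nb)}\}$, the threshold $snmb/32$ has the claimed order.

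*The case $m=0$.* Here $\sqrt{sBn\kappa}\le48nB$. Choose a component, a block and a sign uniformly at random. Let that component equal $\pm n$ times the first coordinate of that block, and let all other components vanish. Take $P=\frac\mu2\|x\|^2$ and $\Delta_0=1/(2\mu)$.

A method making at most $nB/4$ queries sees only zeros with probability at least $3/4$. Its output is then independent of the sign. Its gap is therefore at least $\Delta_0$ with probability at least $3/8$. ∎

In these instances $[\nabla F(x^*)]_l=0$ on every zero block. With $\lambda>0$, strict complementarity holds with the largest possible relative margin, so that condition does not remove the lower bound.

The instances also satisfy $\|x^*\|^2\le2\Delta_0/\mu$. Taking $\kappa=LD^2/(32\epsilon)\ge1$ and rescaling shows that the second term in Corollary 1 is necessary.

### 5.2 Standard Methods

**Theorem 3.** *For $\epsilon\le\Delta_0/16$, every standard method needs $\Omega(nB\min\{s,1+\sqrt{\kappa/n}\})$ queries.*

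*Proof.* Let $k=\min\{\lceil s/2\rceil,\lfloor\frac14\sqrt{\kappa/n}\rfloor\}$. If $k\le1$, use the last instance in the proof of Theorem 2, which gives $\Omega(nB)$ for every $\kappa$.

Otherwise choose $k$ distinct blocks in uniformly random order, and let $\xi_j$ be the first coordinate of the $j$th. Take $L=4n$, $P=\frac\mu2\|x\|^2$, $f_i=0$ for $i>1$, and

$$f_1=n\Big(-\xi_1+\frac12\sum_{j<k}(\xi_j-\xi_{j+1})^2\Big).$$

The minimizer is $k$-sparse, and $\mu=4n/\kappa\le1/(4k^2)$. Setting all $\xi_j=1/(\mu k)$ shows that $\Delta_0:=\operatorname{gap}(0)\ge2k$. Any point with $\xi_k=0$ has value at least $-k/2$, and hence gap at least $\frac34\Delta_0$.

Reveal the first block. Regard each query to $f_1$ in an unrevealed block as a test of whether it is the next block, and reveal that block on success. Standard query points vanish on unrevealed blocks, so the answers are determined by the test outcomes.

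Each search has at least $B/2$ candidates. With a budget of $Q$ queries, a standard method queries $f_1$ at most $Q/n$ times in expectation. By Lemma 3, it completes at most $4Q/(nB)$ searches in expectation. If $Q\le(k-1)nB/8$, its output has $\xi_k=0$ with probability at least $1/2$. ∎

### 5.3 Overall Complexity

The table lists partial gradient counts up to logarithms.

| Method or bound | Partial gradients |
|---|---|
| Katyusha [4], ADSG [2] | $nB+B\sqrt{n\kappa}$ |
| Rule I | $snB+s\sqrt{Bn\kappa}$ |
| Rule II | $snB+\sqrt{sBn\kappa}$ |
| Lower bound, all methods | $nB+\sqrt{sBn\kappa}$ |
| Katyusha with the support given | $sn+s\sqrt{n\kappa}$ |

Use Rule II when $s\le1+\sqrt{\kappa/n}$, and Katyusha otherwise. Theorems 1–3 then give the following.

**Corollary 2.** *Let $\epsilon\le\Delta_0/16$ and let the blocks be as large as in Theorem 2. The optimal complexity of standard methods is*

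$$\tilde\Theta\Big(nB\min\Big\{s,\,1+\sqrt{\kappa/n}\Big\}+\sqrt{sBn\kappa}\Big).$$

*When $\kappa\ge snB$, the optimal complexity of all randomized methods is $\tilde\Theta(\sqrt{sBn\kappa})$.*

## 6 Conclusion

Sparsity of the solution alone reduces the factor $B$ in the accelerated bound to $\sqrt{sB}$, and no use of partial gradients reduces it further in the worst case. Three questions remain open.

* We do not know whether the bound of Rule II can be reached without enumerating supports. Rule I avoids enumeration but loses a factor $\sqrt s$ in the leading term.
* For $\kappa<snB$, the first term of Corollary 2 is proved necessary only for standard methods.
* Theorem 2 uses large blocks and an oracle without function values. It does not settle scalar coordinates or stronger oracles.

## Appendix

### A Proof of Lemma 1

Write $|x|=\|x\|_{W^{-1}}$, whose dual norm is $\|\cdot\|_W$. In this norm $\Psi$ is $1$-strongly convex, and $F$ is $\Lambda$-smooth because $\|W\|\le\tau(W)$. Let $x^\circ$ minimize $H$, and put $h=H-H(x^\circ)$.

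The estimator $v$ is unbiased for $\nabla F(y)$. By (2),

$$\mathbb E\|v-\nabla F(y)\|_W^2\le\frac1n\sum_{i,l}\frac{\|W_{ll}\|}{p_l}\big\|[\nabla f_i(y)-\nabla f_i(\tilde x)]_l\big\|^2\le2\Lambda D_F(\tilde x,y).\tag{7}$$

Let $x^+=\theta z^++(1-\theta)\tilde x=y+\theta(z^+-z)$. Smoothness, convexity of $\Psi$ and Young's inequality give

$$\begin{aligned}H(x^+)\le{}&F(y)+(1-\theta)\Psi(\tilde x)+\frac{\|v-\nabla F(y)\|_W^2}{4\Lambda}\\&+\theta\Big(\langle v,z^+-z\rangle+\Psi(z^+)+\frac\gamma2|z^+-z|^2\Big).\end{aligned}$$

By optimality of $z^+$, the last bracket is at most

$$\langle v,x^\circ-z\rangle+\Psi(x^\circ)+\frac\gamma2|z-x^\circ|^2-\frac{\gamma+1}2|z^+-x^\circ|^2 .$$

By (7) and $\theta\le\frac12$, the variance term has expectation at most $(1-\theta)D_F(\tilde x,y)$. Since $\theta(y-z)=(1-\theta)(\tilde x-y)$, convexity gives

$$F(y)+\theta\langle\nabla F(y),x^\circ-z\rangle+(1-\theta)D_F(\tilde x,y)\le\theta F(x^\circ)+(1-\theta)F(\tilde x).$$

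Together these yield

$$\mathbb E\Big[h(x^+)+\frac{\theta(\gamma+1)}2|z^+-x^\circ|^2\Big]\le(1-\theta)h(\tilde x)+\frac{\theta\gamma}2|z-x^\circ|^2 .$$

Define

$$V=nB\,h(\tilde x)+\frac{\theta(\gamma+1)}2|z-x^\circ|^2.$$

After the random snapshot update,

$$\mathbb EV^+\le(nB-\theta)h(\tilde x)+\frac{\theta\gamma}2|z-x^\circ|^2\le\Big(1-\frac1K\Big)V,$$

because $nB/\theta\le K$ and $\gamma+1\le K$.

Initially $\frac12|c-x^\circ|^2\le h(c)$, and $\theta(\gamma+1)\le4nB$, so $V\le5nB\,h(c)$. This proves the error bound. Each iteration makes two queries for $v$ and, in expectation, one for the snapshot. ∎

### B Proof of Lemma 4

Groups use disjoint variables, so it suffices to treat one group. The function $\psi$ is convex and $1$-smooth, with $0\le\psi'\le1$. Each $r_l$ is convex, $\beta$-Lipschitz and $\beta$-smooth.

*Convexity.* The function $\operatorname{smax}(a,r)=r+\psi(a-r)$ is convex and nondecreasing in both arguments. Put $d_{l,k}=\xi_{l,k}-\xi_{l,k+1}-1$. For the true block,

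$$\psi(a_{J,k})+r_J=\operatorname{smax}(d_{J,k},r_J).$$

For a decoy $l$,

$$\psi(a_{l,k})+r_l+r_J=\operatorname{smax}\big(d_{l,k}+\operatorname{smax}(\beta\xi_{J,m+1}-1,r_J),\ r_l+r_J\big).$$

Both right sides are convex. Over all links, each $r_l$ is used at most $mb$ times. Hence (5) is convex.

*Smoothness.* The map $x\mapsto(d_{l,k})$ is $2$-Lipschitz. Each of the $mb$ functions $a_{l,k}-d_{l,k}$ has gradient norm at most $3\beta$. Its gradient is Lipschitz with constant $2\beta+4\beta^2\le3\beta$.

The Jacobian of $(a_{l,k})$ therefore has norm at most $2+3\beta\sqrt{mb}\le11/4$. By the chain rule, the gradient of (5) is Lipschitz with constant at most

$$n\big((11/4)^2+3\beta mb+\beta mb\big)\le9n.$$

*Values.* Let $\Phi_0$ be $\Phi$ with every $r_l$ replaced by zero. We first prove the remaining claims for $\Phi_0$. Clearly $\Phi_0(0)=0$.

Use $\psi(a)\ge\max\{0,a-\frac12\}$ and $\sigma\ge0$, and telescope along each chain. Each decoy contributes at least $-\frac32m$. The true block contributes at least $-\xi_{J,k}-\frac32m+\frac\mu2\|[x]_J\|^2$ for every $k\le m+1$. Thus

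$$\Phi_0(x)\ge-\xi_{J,k}-\tfrac32mb+\tfrac\mu2\|[x]_J\|^2,\qquad1\le k\le m+1,$$

which includes (6). Averaging over $k$ and minimizing over $\|[x]_J\|$ gives $\Phi_0\ge-\frac A2-\frac32mb\ge-A$.

At the point $x=A\sum_{k=1}^{m+1}u_{J,k}$, the true links vanish and each decoy link costs at most $\sigma\le\beta A$. Hence

$$\min\Phi_0\le-A+\frac A2+\frac A{16}+mb\beta A=-\frac3{16}A .$$

*Sparsity.* If $\xi_{J,m+1}\le14mb$, then (6) gives $\Phi_0\ge-16mb\ge-A/8$. So the minimizer has $\xi_{J,m+1}>14mb$, and therefore $\sigma\ge2$.

Fix the true block at its optimal value, and consider a decoy $l$ at $[x]_l=0$. All its links have $a_{l,k}\ge1$, and hence slope one. The gradient of the smooth part in that block is

$$-u_{l,1}+\sum_{k<m}(u_{l,k}-u_{l,k+1})+u_{l,m}=0.$$

The regularizer is also minimized at zero. By strong convexity, the optimal decoy block is zero.

*Restoring the $r_l$.* Since $\psi$ is $1$-Lipschitz, the terms $r_l$ lower the total cost of the links by at most $mb\sum_lr_l$. Hence $\Phi\ge\Phi_0$, with equality whenever all blocks have norm at most $R_0$.

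By strong convexity, the minimizer of $\Phi_0$ has norm at most $\sqrt{2A/\mu}=R_0$. So $\Phi$ has the same minimizer and the same minimum, and it also satisfies (6). ∎
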